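# Bias–Variance Limits of Program Smoothing under Gaussian Guides, with and without Extra Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajwal, Ong and Wagner make the reparameterisation gradient applicable to programs with conditionals by interpreting each conditional with a sigmoid. Equivalent programs can have different smoothings. We ask how small the second moment $V$ of the gradient estimator can be at bias $\varepsilon$ if the model may first be rewritten. Our models are recursion-free, have a jump, and read the parameters only through mean-field Gaussian latent variables.

If no samples are added, every fixed program needs $V$ to grow faster than any power of $\log(1/\varepsilon)$. It needs $V\geq\varepsilon^{-\Omega(1)}$ if there is one latent variable, or if the scale of the guide may shrink slowly.

Extra samples that do not affect the value of the program break this barrier. For polynomial models whose guards are non-zero affine functions on each path, they give $V=O(\sqrt{\log(1/\varepsilon)})$, possibly at exponential cost in size. No smoothing improves on this by more than a factor $O(\sqrt{\log\log(1/\varepsilon)})$. For the same models in straight-line form, a linear-size rewriting that preserves typability gives $V=O(\log^{12}(1/\varepsilon))$, with an exponent independent of the nesting of conditionals.

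## 1 Introduction

Variational inference optimises an expectation $\mathbb E_{z\sim q_\theta}[f(z)]$ over the parameters $\theta$ of a guide. For a Gaussian guide with mean $\mu$ and scale $\nu$, the reparameterisation gradient differentiates $f(\mu+\nu s)$ at a standard normal sample $s$. Conditionals can make $f$ jump, and the estimator then misses the contribution of the jumps [11].

**Smoothing.** Khajwal, Ong and Wagner [8] replace each conditional by a convex combination of its branches. The weights are $\sigma(\pm g/\eta)$, where $g$ is the guard, $\sigma$ the logistic sigmoid and $\eta$ an accuracy coefficient. Their type systems certify that the smoothed problem can be optimised and that it approaches the original as $\eta\to0$. Their sequel [19] bounds the variance by a power of $1/\eta$ governed by the nesting of conditionals. Neither paper determines how much variance a given accuracy must cost.

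**Dependence on the Program.** This cost is not determined by the function that a program computes.

**Example 1.** Let $z\sim\mathcal N(\mu,1)$. The smoothing of $\mathbf{if}\ z<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$ has bias of order $\eta^2$, and its gradient has second moment of order $1/\eta$. So bias $\varepsilon$ costs $V\asymp\varepsilon^{-1/2}$. Now consider

$$\mathrm{Step}(z,v)\equiv(\mathbf{if}\ z<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1)\cdot(\mathbf{if}\ z<0\ \mathbf{then}\ \exp v\ \mathbf{else}\ 1)^{-1}.$$

For every $v$ this computes the same step function, but its smoothing is $\sigma(z/\eta-v)$. If $c_+-c_-=1$, then

$$c_+\cdot\mathrm{Step}(z,\mathbf{sample}_{\mathcal D_+})-c_-\cdot\mathrm{Step}(z,\mathbf{sample}_{\mathcal D_-})$$

also computes the step. For suitable $c_\pm$ and $\mathcal D_\pm$ its cost is only $V=O(\sqrt{\log(1/\varepsilon)})$. We will show that every program for the step without extra samples is exponentially worse.

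### Informal Approach

A smooth function with a moderate gradient must differ appreciably from a function with a jump. For the bias to be small, Gaussian averages must fail to see the difference, so the difference must oscillate.

A fixed program is definable in an o-minimal structure. It can therefore oscillate only boundedly often, however small $\eta$ is. This gives the lower bound. An average over extra samples has no such limit, because their distributions can supply the oscillation.

### Contributions

1. We prove lower bounds for every program without extra samples, including higher-order programs with $\exp$ and $\log$ (Theorem 1). They are polynomial in $1/\varepsilon$ for one latent variable or slowly shrinking scales, and super-polylogarithmic in general. They also apply to other definable sigmoids and to constants tuned as functions of $\eta$.
2. For polynomial models with non-zero affine guards on each path, we attain $V=O(\sqrt{\log(1/\varepsilon)})$ with two extra samples per latent variable (Theorem 2).
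3. For those models with a jump, we show that this is optimal up to $O(\sqrt{\log\log(1/\varepsilon)})$ among all smoothings (Theorem 3). It is optimal up to a constant for piecewise constant models if the bias bound is required at every mean.
4. For straight-line programs of the same kind, we obtain polylogarithmic $V$ in linear size within the type systems of [8], using three extra samples and conditionals with dead branches (Theorem 4).

*Outline.* Section 2 fixes the setting. Section 3 treats programs without extra samples. Section 4 gives the optimal construction and its lower bound, and Section 5 the linear-size construction. Sections 6 and 7 discuss related work and open questions. Three auxiliary proofs are in the appendices.

*Notation.* We write $H(x)=[x\ge0]$ and $\sigma(x)=1/(1+e^{-x})$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, its density is $\varphi$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. Products of vectors are coordinatewise. Positive constants $c,C$ may change between occurrences. They may depend on the program and the dimension, but never on $\eta$, $\varepsilon$ or $V$.

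## 2 Programs and Surrogates

### 2.1 Syntax and Semantics

We use the language of [8]. It is the simply typed lambda calculus with real constants, addition, multiplication, negation, $\exp$, conditionals and sampling. Inverse and $\log$ apply to terms of a type of positive reals.

A *model* is a sample-free term $M$ of real type whose free variables are the real latent variables $z_1,\dots,z_n$. Its standard semantics is $[\![M]\!]:\mathbb R^n\to\mathbb R$. The smoothed semantics $[\![M]\!]_\eta$ differs only at conditionals:

$$[\![\mathbf{if}\ G<0\ \mathbf{then}\ A\ \mathbf{else}\ B]\!]_\eta=\sigma(-[\![G]\!]_\eta/\eta)\,[\![A]\!]_\eta+\sigma([\![G]\!]_\eta/\eta)\,[\![B]\!]_\eta .$$

At function types both semantics interpret conditionals pointwise. We may therefore push conditionals to ground type and normalise. Thus each model agrees in both semantics with a first-order *straight-line program*, that is, a sequence of let-bound operations and conditionals. Statements about size refer to this form.

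A *path* $b$ fixes the outcome of every conditional. It turns the output and each guard into continuous functions on $\mathbb R^n$. We denote the output on path $b$ by $f_b$.

A straight-line program is *polyhedral* if its only operations are $+,\cdot,-$ and, on every path, every guard is a non-zero affine function. Conditionals may occur inside guards.

A *rewriting* of $M$ is a term $M'$ in the same latent variables. It may draw *extra samples* $u$ from fixed distributions, and must satisfy $[\![M']\!](z,u)=[\![M]\!](z)$ for almost all $z$ and all $u$.

**Definition 1.** A function $f$ *has a jump* if there are a bounded open cube $Q$ and $\alpha<\beta$ such that almost everywhere on $Q$ either $f\le\alpha$ or $f\ge\beta$, and both cases have positive measure.

The function $f$ of a model has a jump unless it equals a continuous function almost everywhere. To see this, consider the values $f_b(z)$ for those $b$ such that $\{f=f_b\}$ has positive measure in every neighbourhood of $z$. If there is just one value at each $z$, these values define a continuous version of $f$. Otherwise a small cube around $z$ witnesses a jump.

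### 2.2 Problem Statement

For $\theta=(\mu,\nu)$ and $0<a\le1$ put

$$J_f(\theta)=\mathbb E_{s\sim\gamma}[f(\mu+\nu s)],\qquad \Theta_a=[-R,R]^n\times[a,1]^n .$$

Here $R\ge1$ is fixed. If $f$ has a jump, we take $R$ large enough that $\overline Q\subset(-R,R)^n$. On $\Theta_1$ only the mean varies. For $f\in L^2(\gamma)$, the function $J_f$ is finite and smooth on these sets.

Let $f=[\![M]\!]$. A rewriting *achieves $(V,\varepsilon)$ on $\Theta$* at accuracy $\eta$ if, for all $\theta\in\Theta$:

- $\mathbb E_{s,u}\big|\nabla_\theta[\![M']\!]_\eta(\mu+\nu s,u)\big|^2\le V$;
- the smoothed objective and its gradient are within $\varepsilon$ of $J_f(\theta)$ and $\nabla J_f(\theta)$.

The first quantity is the one in the bounded variance condition (SGD3) of [8]. On $\Theta_a$ it differs from the variance by a bounded amount.

**Problem 1.** *Given* a model, *find* the slowest growth of $V$ as $\varepsilon\to0$ that one rewriting can achieve by varying $\eta$.

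Our lower bounds use a weaker requirement. Throughout, $V\ge1$ and $0<\varepsilon\le e^{-3}$.

**Definition 2.** Let $f\in L^2(\gamma)$ and $(0,1)\in\Theta$. A function $h$ in the Sobolev space $W^{1,2}(\gamma)$ is a *$(V,\varepsilon)$-surrogate* for $f$ on $\Theta$ if, for some constant $\kappa$,

$$\int|\nabla h|^2\,d\gamma\le V\qquad\text{and}\qquad |J_h-J_f-\kappa|\le\varepsilon\ \text{ on }\Theta .$$

Its *residual* is $d=h-\kappa-f$.

If a rewriting achieves $(V,\varepsilon)$, then averaging its smoothing over $u$ gives a $(V,\varepsilon)$-surrogate, by Jensen's inequality. Because $\kappa$ is free, on $\Theta_a$ either the objective bias or the gradient bias alone is enough, up to a constant factor in $\varepsilon$.

The Gaussian Poincaré inequality gives $\|h-J_h(0,1)\|^2\le V$. Hence

$$\|d\|\le C\sqrt V.\tag{1}$$

## 3 Lower Bounds without Extra Samples

### 3.1 Two Properties of Residuals

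First, a jump forces the residual to be large on many lines. For $n=1$, read $Y$ below as a point of measure one.

**Lemma 1.** *Let $f$ have a jump in $Q$. After permuting coordinates, write $Q=I\times Y$ with $I$ an interval. There is $c_0\in(0,1]$, depending only on $f$, such that the residual of every $(V,\varepsilon)$-surrogate satisfies*

$$\mathrm{Leb}\{x\in I:|d(x,y)|\ge c_0\}\ge c_0/V\tag{2}$$

*for all $y$ in a subset of $Y$ of measure at least $c_0$. In particular, $\|d\|^2\ge c/V$.*

*Proof.* The indicator of $\{f\le\alpha\}$ is not almost everywhere constant on $Q$. So in some coordinate direction it is essentially non-constant on a set of lines of positive measure. Hence there are $c_1>0$ and a set $Y_0$ of positive measure such that, on each $I\times\{y\}$ with $y\in Y_0$, the sets $\{f\le\alpha\}$ and $\{f\ge\beta\}$ have length at least $c_1$ and cover almost everything.

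By Markov's inequality, for at least half of $Y_0$ the function $h(\cdot,y)$ is absolutely continuous with $\int_I|\partial_xh|^2\le CV$. Fix such a line and put $\rho=(\beta-\alpha)/3$.

If $h-\kappa>\alpha+\rho$ throughout, or $h-\kappa<\beta-\rho$ throughout, then $|d|\ge\rho$ on a set of length $c_1$. Otherwise $h-\kappa$ crosses $[\alpha+\rho,\beta-\rho]$. The set $E$ on which it lies in this interval satisfies

$$\rho\le\int_E|\partial_xh|\le\big(CV\,\mathrm{Leb}(E)\big)^{1/2},$$

and $|d|\ge\rho$ almost everywhere on $E$. ∎

Second, small bias makes the residual almost orthogonal to polynomials. Let $\Pi_N$ be the orthogonal projection of $L^2(\gamma)$ onto polynomials of degree at most $N$.

**Lemma 2.** *For small $\varepsilon$, the residual of a $(V,\varepsilon)$-surrogate on $\Theta_1$ satisfies*

$$\|\Pi_Nd\|\le C\,2^{-N}\sqrt V,\qquad N=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor .$$

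*For a surrogate on $\mathbb R^n\times\{1\}^n$ the same holds with $N=\lfloor c\log(1/\varepsilon)\rfloor$.*

*Proof.* Let $d_{\mathbf j}$ be the coefficients of $d$ in the orthonormal Hermite basis. The generating function of the Hermite polynomials gives

$$J_d(\mu,1)=\sum_{\mathbf j}d_{\mathbf j}\,\mu^{\mathbf j}/\sqrt{\mathbf j!}.$$

Suppose $|J_d(\cdot,1)|\le\varepsilon$ on $[-r,r]^n$, where $1\le r\le\sqrt N$. By Cauchy–Schwarz, the terms of degree above $2N$ contribute on this cube at most

$$\|d\|\Big(\sum_{k>2N}\frac{(nr^2)^k}{k!}\Big)^{1/2}\le\|d\|\,(r^2/N)^Ne^{nN/2}.$$

A polynomial of degree at most $2N$ that is bounded by $1$ on $[-1,1]^n$ has coefficients at most $C^N$, by expansion in products of Chebyshev polynomials. Therefore, for $|\mathbf j|\le N$,

$$|d_{\mathbf j}|\,r^{|\mathbf j|}/\sqrt{\mathbf j!}\le C^N\big(\varepsilon+(r^2/N)^N\|d\|\big).$$

There are at most $(N+1)^n$ such indices, and each has $\sqrt{\mathbf j!}/r^{|\mathbf j|}\le(\sqrt N/r)^N$. So for some $C_1\ge1$ depending only on $n$,

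$$\|\Pi_Nd\|\le C_1^N\Big((\sqrt N/r)^N\varepsilon+(r/\sqrt N)^N\|d\|\Big).$$

For the first claim take $r=1$ and use $\varepsilon\le N^{-N}$. For the second take $r=\sqrt N/(2C_1)$ and $N=\lfloor\log(1/\varepsilon)/\log(4C_1^2)\rfloor$. In both cases the right side is at most $2^{-N}(1+\|d\|)$ for small $\varepsilon$. Now apply (1). ∎

### 3.2 Definable Residuals

An expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. We use three standard consequences [3, Chs. 3, 6, 7]:

- The sets in a definable family have boundedly many connected components.
- One can definably choose an element from each non-empty set of a definable family.
- For each $r$, a definable function on an open cube is $C^r$ on an open definable set of full measure.

The real field with $\exp$ is o-minimal [20]. By Section 2.1, both $[\![M]\!]$ and the family $([\![M]\!]_\eta)_{\eta>0}$ are definable in it, for every model $M$.

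Fix a definable $f\in L^2(\gamma)$ with a jump, and a family $\mathcal H$ of functions definable in the same structure. The functions $d=h-\kappa-f$, with $h\in\mathcal H$ and $\kappa\in\mathbb R$, form a definable family. So there is a bound $K$ on their number of sign changes along lines. That is, for each $d$ and $y$ there are $r_1,\dots,r_k$ with $k\le K$, and a sign, such that

$$\pm\,d(x,y)\prod_{i\le k}(x-r_i)\ge0\quad\text{for all but finitely many }x\in\mathbb R.\tag{3}$$

We will assemble these polynomials into one test function. The next lemma, proved in Appendix A, controls their dependence on $y$.

**Lemma 3.** *Let $(P_p)$ be a uniformly bounded definable family of vector-valued functions on a bounded open cube $Y\subset\mathbb R^m$. For all $r\ge1$ and $\lambda>0$ there are $A,\rho>0$ with the following property. For each $p$ and all $y\in Y$ outside a set of measure at most $\lambda$, the cube $y+[-\rho,\rho]^m$ lies in an open subset of $Y$ on which $P_p$ has $C^r$ norm at most $A$.*

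**Lemma 4.** *For each $q\ge1$ there is $C_q$ with the following property. For the residual $d$ of any $(V,\varepsilon)$-surrogate in $\mathcal H$, there is a function $\Psi$ supported in $[-R,R]^n$ such that*

$$\|\Psi\|_{C^{2q}}\le C_q\qquad\text{and}\qquad\int d\,\Psi\,dz\ge V^{-K-1}/C_q .$$

The important point is that the exponent does not depend on $q$.

*Proof.* Take an open interval $I'$ with $\overline I\subset I'\subset[-R,R]$. Dropping the roots outside $I'$ from (3) gives a polynomial $P(x,y)=\pm\prod(x-r_i)$, with roots in $I'$, such that $Pd\ge0$ at all but finitely many $x\in I'$. This is a definable condition. By definable choice, the coefficients of $P$ form a uniformly bounded definable family of functions of $y$.

Let $\chi_1\ge0$ be smooth, equal to $1$ on $I$ and supported in $I'$. Then $\int\chi_1Pd\,dx\ge0$ for all $y$.

Call $y$ *good* if it satisfies (2). For good $y$, remove from the set in (2) all points within $c_0/(4(K+1)V)$ of a root. Length at least $c_0/(2V)$ remains, and there $|P|\ge cV^{-K}$. Hence

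$$\int\chi_1(x)P(x,y)d(x,y)\,dx\ge cV^{-K-1}.\tag{4}$$

For $n=1$ take $\Psi=\chi_1P$. For $n\ge2$, apply Lemma 3 to the coefficients of $P$, with $r=2q$ and $\lambda=c_0/2$. The good points satisfying its conclusion have measure at least $c_0/2$. Cover $Y$ by boundedly many cubes of side $\rho/2$. One of them contains a set of such points whose measure is at least a positive constant depending on $q$. Let $y_0$ belong to this set.

Let $\chi_2\ge0$ be a fixed smooth function, equal to $1$ on $[-\rho/2,\rho/2]^{n-1}$ and supported in $(-\rho,\rho)^{n-1}$. Then

$$\Psi(x,y)=\chi_1(x)\,\chi_2(y-y_0)\,P(x,y)$$

has bounded $C^{2q}$ norm, and $d\Psi\ge0$ almost everywhere. Integrating (4) over the chosen set finishes the proof. ∎

### 3.3 The Lower Bounds

**Theorem 1.** *Let $f\in L^2(\gamma)$ have a jump, and let $f$ and the family $\mathcal H$ be definable in an o-minimal expansion of the real field. Let $K$ be as in (3). Every $(V,\varepsilon)$-surrogate $h\in\mathcal H$ for $f$ on $\Theta$ satisfies the following, with constants independent of $h$.*

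1. *If $n=1$ and $\Theta=\Theta_1$, then $V\ge c\,\varepsilon^{-1/(K+1)}$.*
2. *For any $n$, if $\Theta=\Theta_1$, then $V\ge c_A\log^A(1/\varepsilon)$ for every $A>0$.*
3. *For any $n$ and $\delta>0$, if $\Theta=\Theta_a$ with $a=V^{-\delta}$, then $V\ge c_\delta\,\varepsilon^{-1/(K+1)}$.*

*In particular, these bounds hold for every rewriting without extra samples of a square-integrable model with a jump.*

*Proof.* Since $V\ge1$, it suffices to treat small $\varepsilon$.

*Part 1.* With the roots and sign of (3), and $\lambda=1/(K+1)$, put

$$\Psi(x)=\pm\prod_{i\le k}\frac{e^{\lambda x}-e^{\lambda r_i}}{1+e^{\lambda r_i}}=\sum_{j=0}^k\psi_je^{j\lambda x}.$$

Then $\sum|\psi_j|\le1$ and $d\Psi\ge0$ almost everywhere. On the bounded interval $I$, the $i$th factor has modulus at least $c\min(1,|x-r_i|)$, uniformly in $r_i$. The argument for (4) therefore gives

$$cV^{-K-1}\le\int d\,\Psi\,d\gamma=\sum_j\psi_j\,e^{j^2\lambda^2/2}J_d(j\lambda,1)\le e^{1/2}\varepsilon .$$

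*Part 2.* Take $\Psi$ from Lemma 4 and put $\widetilde\Psi=\Psi/\varphi$. The operator $\mathcal L=-\Delta+z\cdot\nabla$ has eigenvalue $j$ on Hermite polynomials of degree $j$. Hence

$$\|(1-\Pi_N)\widetilde\Psi\|\le N^{-q}\|\mathcal L^q\widetilde\Psi\|\le CN^{-q}.$$

Split the inner product of $d$ and $\widetilde\Psi$ using $\Pi_N$. Lemma 2 and (1) give

$$V^{-K-1}\le C\sqrt V\,(2^{-N}+N^{-q}).$$

Thus $V\ge cN^{q/(K+3/2)}$, with $c$ depending on $q$. As $q$ is arbitrary, the claim follows.

*Part 3.* Choose $q$ with $2q\delta\ge K+2$, take $\Psi$ from Lemma 4, and put $t=V^{-2\delta}$. By Part 2, $V$ is large when $\varepsilon$ is small, so we may assume $qt\le1/2$.

Let $G_\tau$ be convolution with the Gaussian of covariance $\tau\,\mathrm{Id}$. For $1\le j\le q$ the scale $\sqrt{jt}$ lies in $[a,1]$, so

$$\Big|\int d\;G_{jt}\Psi\Big|=\Big|\int\Psi(\mu)\,J_d(\mu,\sqrt{jt})\,d\mu\Big|\le C\varepsilon .$$

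The heat equation gives

$$(1-G_t)^q\Psi=(-\tfrac12)^q\int_{[0,t]^q}G_{t_1+\dots+t_q}\Delta^q\Psi\;dt_1\cdots dt_q .$$

For $\tau\le1/2$, applying $G_\tau$ to the indicator of $[-R,R]^n$ gives a function bounded by $C\varphi$. Therefore $|\int d\,(1-G_t)^q\Psi|\le Ct^q\|d\|$. Expanding $(1-G_t)^q$ binomially, we obtain

$$V^{-K-1}\le C\varepsilon+Ct^q\sqrt V\le C\varepsilon+CV^{-K-3/2}.$$

The last term is absorbed for large $V$. ∎

*Discussion.* We may take all constants of a program, and a separate accuracy coefficient for each conditional, as parameters of $\mathcal H$. No tuning of these escapes Theorem 1. Nor does replacing $\sigma$ by another function definable together with the program in an o-minimal structure.

For straight-line programs of size $m$ with the logistic sigmoid, $K\le2^{O(m^2)}$. Indeed, along a line $d$ can change sign only at an isolated zero of a path guard or of some $h-\kappa-f_b$. There are $2^{O(m)}$ such functions, each Pfaffian of order and degree $O(m)$. By Khovanskii's bound [9, 4], each has at most $2^{O(m^2)}$ isolated zeros.

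## 4 Optimal Smoothing with Extra Samples

### 4.1 Independent Guards

A product of sigmoids with linearly dependent guards is in general not a convolution of the corresponding product of steps. We first remove such products, using the relations of Varchenko and Gelfand [18].

**Lemma 5.** *The function of a polyhedral program is almost everywhere a finite sum of terms*

$$p(z)\,H(g_1(z))\cdots H(g_l(z)),\tag{5}$$

*where $p$ is a polynomial and the $g_i$ are affine with linearly independent gradients. If the function is piecewise constant, all $p$ can be taken constant.*

*Proof.* Summing over the paths taken with positive measure gives such a sum, except for independence. Suppose that in one term $\sum\lambda_ig_i$ is constant and not all $\lambda_i$ vanish. Changing all signs if necessary, the constant is at most $0$.

The functions $\lambda_ig_i$ with $\lambda_i\ne0$ cannot then all be positive. So $\prod_{\lambda_i\ne0}H(\lambda_ig_i)=0$ almost everywhere. Each factor is almost everywhere $H(g_i)$ or $1-H(g_i)$. Expanding writes $\prod_{\lambda_i\ne0}H(g_i)$ as a linear combination of shorter products. Induct on the length. ∎

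### 4.2 The Construction

The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Define a real Schwartz function $m$ by

$$\widehat m(\xi)=\chi(\xi)\,\frac{\sinh(\pi\xi)}{\pi\xi}.$$

It has integral $1$ and negative second moment. Its positive and negative parts therefore have masses $c_\pm>0$ with $c_+-c_-=1$. Normalising them gives continuous distributions $\mathcal D_\pm$ with all moments finite.

Draw $v_i^\pm\sim\mathcal D_\pm$ independently for $i=1,\dots,n$. Let $M^\ast$ be the sum of the terms (5), with $H(g_i)$ replaced by

$$c_+\cdot\mathrm{Step}(g_i,v_i^+)-c_-\cdot\mathrm{Step}(g_i,v_i^-).$$

This is a rewriting of $M$. It may be exponentially larger.

**Theorem 2.** *Let $M$ be polyhedral and $0<\eta\le a\le1$. On $\Theta_a$ the rewriting $M^\ast$ achieves*

$$V=\frac{C}{a\eta},\qquad\varepsilon=\frac Ca\,e^{-ca^2/\eta^2},$$

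*with constants independent of $a$. For fixed $a$ this gives $V=O(\sqrt{\log(1/\varepsilon)})$. If $[\![M]\!]$ is piecewise constant, the bounds hold uniformly for $\mu\in\mathbb R^n$.*

*For each $k\ge1$ there is also a rewriting without extra samples that achieves $V=C_k/(a\eta)$ and $\varepsilon=C_ka^{-1}(\eta/a)^k$.*

*Proof.* It suffices to treat one term (5). The smoothing of $\mathrm{Step}(g,v)$ is

$$\frac{\sigma(g/\eta)}{\sigma(-g/\eta)e^v+\sigma(g/\eta)}=\sigma(g/\eta-v).$$

So the gradient of the smoothed term with respect to $\theta$ has norm at most

$$C(1+|s|)^C\Big(1+\eta^{-1}\sum_{i,\pm}\sigma'(g_i/\eta-v_i^\pm)\Big).$$

As a function of $s$, each $g_i$ is affine with slope at least $ca$. Integrating first in that direction gives $\mathbb E_s[(1+|s|)^{2C}\sigma'(g_i/\eta-v)^2]=O(\eta/a)$, uniformly in $v$. This proves the bound on $V$.

Averaging over the extra samples gives $p\prod_iS(g_i/\eta)$, where $S=\sigma*m$. Thus $\widehat{S'}=\chi$. The function $D=S-H$ is integrable, with $\widehat D(\xi)=(\widehat{S'}(\xi)-1)/(\mathrm i\xi)$. The difference from (5) telescopes as

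$$\sum_ip\;D(g_i/\eta)\prod_{j<i}S(g_j/\eta)\prod_{j>i}H(g_j).\tag{6}$$

Differentiate the Gaussian density with respect to $\theta$. The errors in the objective and its partial derivatives are then the expectations of (6) multiplied by $1$, $s_j/\nu_j$ or $(s_j^2-1)/\nu_j$.

Fix $i$. By independence there is a unit vector $e$ with $\beta=\nabla g_i\cdot e>0$ and $\nabla g_j\cdot e=0$ for $j\ne i$. Let $e'$ be the unit vector with $\nu e'=\tau e$ and $\tau>0$. Then $\tau\in[a,1]$. Write $s=s_\perp+xe'$, where $x$ is standard normal and independent of $s_\perp$.

Given $s_\perp$, the factors with $j\ne i$ are bounded constants. The remaining polynomial factor has bounded degree in $x$ and coefficients at most $Ca^{-1}(1+|s_\perp|)^C$. So it remains to bound $\mathbb E_x[x^rD((\beta\tau x+x_0)/\eta)]$ for bounded $r$, uniformly in $x_0$. By Parseval's identity its modulus is at most

$$C\int\frac{\big|\widehat{S'}\big(\eta\xi/(\beta\tau)\big)-1\big|}{|\xi|}\,(1+|\xi|)^re^{-\xi^2/2}\,d\xi.\tag{7}$$

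The numerator is at most $1$ and vanishes for $|\xi|\le\beta a/\eta$. Hence (7) is at most $Ce^{-ca^2/\eta^2}$. The bound on $\mu$ was used only to control $p$, so it is unnecessary when $p$ is constant.

For the last claim, choose reals $m_0,\dots,m_{k-1}$ such that the measure $\sum_jm_j\delta_j$ has the same moments as $m$ up to order $k-1$. This is a Vandermonde system. Replace $H(g_i)$ by $\sum_jm_j\,\mathrm{Step}(g_i,j)$. Now $|\widehat{S'}(\xi)-1|\le C_k|\xi|^k$, so (7) is $O((\eta/a)^k)$. The rest of the proof is unchanged. ∎

So the exponent in Theorem 1 must depend on the program. For the step function, rewritings without extra samples achieve $V=O(\varepsilon^{-1/k})$ for every $k$, and none achieves $V=\varepsilon^{-o(1)}$. Each is therefore beaten by another by a polynomial factor.

The separation persists on the shrinking parameter sets of Theorem 1(3). For $\delta<1$, the average of $M^\ast$ is a surrogate there with $V=C/\eta$ and $\varepsilon\le C\exp(-cV^{2-2\delta})$.

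### 4.3 A Lower Bound for All Surrogates

**Theorem 3.** *Let $f$ be the function of a polyhedral program, and suppose it has a jump. Every $(V,\varepsilon)$-surrogate for $f$ on $\Theta_1$ satisfies*

$$V\ge c\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}} .$$

*Every $(V,\varepsilon)$-surrogate on $\mathbb R^n\times\{1\}^n$ satisfies $V\ge c\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Hermite expansion gives $\|(1-\Pi_N)w\|^2\le N^{-1}\int|\nabla w|^2d\gamma$ for all $w\in W^{1,2}(\gamma)$.

Replace each $H(g_i)$ in Lemma 5 by $\sigma(g_i/t)$, with $0<t\le1$, and call the result $w_t$. Integrating across the hyperplanes $g_i=0$ gives $\|f-w_t\|^2\le Ct$ and $\int|\nabla w_t|^2d\gamma\le C/t$. Taking $t=N^{-1/2}$, we get

$$\|(1-\Pi_N)f\|^2\le CN^{-1/2}.$$

Now take $N$ from Lemma 2. Together with Lemma 1 it yields

$$\frac cV\le\|d\|^2\le\|\Pi_Nd\|^2+2\|(1-\Pi_N)h\|^2+2\|(1-\Pi_N)f\|^2\le C\Big(\frac VN+\frac1{\sqrt N}\Big).$$

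Hence $V\ge c\sqrt N$. ∎

In particular, if the bias must be small at every mean, the two-sample program of Example 1 is optimal up to a constant among all smoothings of the step.

## 5 A Typable Rewriting of Linear Size

The program $M^\ast$ can be large. It also has $\exp$ in a branch, which the system $\vdash_{\mathrm{SGD}}$ of [8] forbids. We now avoid both drawbacks, at the price of a larger power of the logarithm. We keep $M$ intact and multiply it by a factor whose value is $1$, but whose smoothing is tiny wherever the smoothing of $M$ is inaccurate.

### 5.1 Gates

The distributions come from a classical series of Cauchy. A proof is in Appendix B.

**Lemma 6.** *There are $c_\pm>0$ and continuous random variables $u_\pm\in(0,1]$ such that $c_+-c_-=1$ and, for all integers $k\ge1$,*

$$c_+\mathbb E[u_+^{-k}]=c_-\mathbb E[u_-^{-k}]\le(Ck)^{4k}.$$

Let $M$ be polyhedral, with guards $g_1,\dots,g_L$ in evaluation order. Independently draw $u_+$, $u_-$, and $w$ uniform on $[1,2]$. Define

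$$\mathrm{Gate}(x)\equiv\mathbf{if}\ \big(\mathbf{if}\ x^2<0\ \mathbf{then}\ {-(2\cdot w^2)}\ \mathbf{else}\ w^2\big)<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1,$$

$$M^\dagger\equiv M\cdot\Big(c_+\prod_{i\le L}\mathrm{Gate}(u_+\cdot g_i)-c_-\prod_{i\le L}\mathrm{Gate}(u_-\cdot g_i)\Big),$$

reusing the guard values that $M$ computes. Squares are never negative, so every gate has value $1$. Thus $M^\dagger$ has exactly the value of $M$, and it has $O(L+1)$ additional instructions.

If $M$ is typable in the systems $\vdash_{\mathrm{poly}}$ and $\vdash_{\mathrm{unif}}$ of [8], so is $M^\dagger$. For the first system, the new operations are polynomial and the new distributions are bounded. For the second, $u_\pm\cdot g_i$ is guard safe because its factors depend on disjoint samples. The rules for powers, integer multiples, negation and conditionals [8, Sect. 5] then make both guards in $\mathrm{Gate}$ safe.

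Put $\omega=\sqrt\eta$, and call a quantity *negligible* if it is uniformly $O(e^{-c/\omega})$. The smoothed gate is

$$\Gamma(x)=\sigma\big(w^2(3\sigma(x^2/\eta)-2)/\eta\big).$$

It is even and increasing in $|x|$. Since $3\sigma(1/4)<2<3\sigma(1)$, direct differentiation gives:

- **(G1)** $\Gamma$ and $\Gamma'$ are negligible for $|x|\le\omega/2$, and $1-\Gamma$ is negligible for $|x|\ge\omega$.
- **(G2)** $|\Gamma'|\le C\eta^{-3/2}$ and $|\Gamma''|\le C\eta^{-3}$. As $\int|\Gamma'|\le2$, also $\int\Gamma'^2\le C\eta^{-3/2}$.

### 5.2 Bias and Variance

Fix $a$. Let $\psi$ be the density of $\mu+\nu s$, or one of its first partial derivatives in $\theta\in\Theta_a$. From now on $f$ and $g_i$ denote values in the standard semantics. For $t\in[0,\infty)^L$ put

$$F(t)=\int\psi(z)f(z)\prod_i\big[\,|g_i(z)|>t_i\,\big]\,dz .$$

The guards are non-zero almost everywhere, so $F(0)=\int\psi f$. The following expansion is proved in Appendix B.

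**Lemma 7.** *There are measurable $F_j(T)$, with $F_0(T)=F(0)$ and $|F_j(T)|\le C$, such that*

$$\Big|F(xT)-\sum_{j<k}F_j(T)x^j\Big|\le(Cx)^k$$

*for all $T\in[1/2,1]^L$, $x>0$, $k\ge1$ and $\theta\in\Theta_a$.*

**Theorem 4.** *Let $M$ be polyhedral and fix $a\in(0,1]$. For small $\eta$, the rewriting $M^\dagger$ achieves $V=C\eta^{-3/2}$ and $\varepsilon=C\exp(-c\eta^{-1/8})$ on $\Theta_a$. Thus $V=O(\log^{12}(1/\varepsilon))$.*

*Proof.* Fix $u\in(0,1]$ and $w\in[1,2]$. Write $f^\eta$ and $g_i^\eta$ for smoothed values. We first compare

$$h=f^\eta\prod_i\Gamma(ug_i^\eta)\qquad\text{with}\qquad\widetilde h=f\prod_i\Gamma(ug_i).$$

Gradients of standard values are taken on the open polyhedra where the path is fixed. All intermediate values and their gradients are at most $\eta^{-C}(1+|z|)^C$. So the region $|z|>1/\eta$ contributes negligibly to every integral below.

Let $|z|\le1/\eta$. We claim that, as long as every conditional executed has $|g_i(z)|\ge\omega/4$, the smoothed values and their gradients are negligibly close to the standard ones. This follows by induction over the instructions. Arithmetic loses only powers of $\eta$. At a conditional, the smoothed guard has the correct sign and modulus at least $\omega/8$. The weight of the wrong branch and the derivative of $\sigma$ are then at most $e^{-1/(8\omega)}$.

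If all guards satisfy $|g_i(z)|\ge\omega/4$, then $h-\widetilde h$ and its gradient are negligible, by the claim and (G2). Otherwise take the first $i$ with $|g_i(z)|<\omega/4$. The claim gives $|g_i^\eta(z)|<\omega/2$. Since $u\le1$, (G1) shows that $h$, $\widetilde h$ and both gradients are negligible. So it suffices to study $\widetilde h$.

*Second moment.* On each polyhedron,

$$|\nabla\widetilde h|\le C(1+|z|)^C\Big(1+\sum_iu\,|\Gamma'(ug_i)|\Big),$$

where the sum is over the guards that are non-constant there. By (G2), $\int u^2\Gamma'(ux)^2dx\le C\eta^{-3/2}$. Integrating first along the gradient of each affine guard gives $V\le C\eta^{-3/2}$.

*Bias.* By (G1), the function $t\mapsto\Gamma(\omega t)$ on $[0,\infty)$ is negligibly close to a continuous distribution function of a variable in $[1/2,1]$. Let $T$ have $L$ independent coordinates with this law. The law depends on $w$ and $\eta$, but not on $u$. Up to a negligible error,

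$$\int\psi\widetilde h=\mathbb E_T[F(\omega T/u)].$$

Insert Lemma 7 with $x=\omega/u$, and form the signed average over $u_\pm$. By Lemma 6 the terms with $1\le j<k$ cancel, so

$$\big|c_+\mathbb E[F(\omega T/u_+)]-c_-\mathbb E[F(\omega T/u_-)]-F(0)\big|\le(C_2\,\omega k^4)^k$$

for some constant $C_2$. Choosing $k=\lfloor(eC_2\omega)^{-1/4}\rfloor$ bounds this by $C\exp(-c\eta^{-1/8})$. All estimates are uniform in $w$, and the choices of $\psi$ cover both the objective and its gradient. ∎

## 6 Related Work

The language, the smoothing and the type systems are from [8]. Wagner, Khajwal and Ong [19] observe that smoothing depends on the representation of a function. They prove convergence of gradients and upper bounds on the variance for a given representation. The high variance of steep relaxations is also studied for differentiable simulators [17, 13]. We know of no earlier lower bound over all equivalent programs, nor of a separation between programs with and without extra samples.

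Cancelling moments is a classical way to reduce bias. Giles, Nagapetyan and Ritter [5] smooth indicators to any finite order. The sample-free part of Theorem 2 applies this idea after Lemma 5. Cutoffs with vanishing moments, used near nodal surfaces in variational Monte Carlo [12], are relatives of our gates. He and Wu [6] give finite-order relaxations for discrete variables.

The kernel $S'$ is a flat-top kernel in the sense of Politis and Romano [15]. The factor $\sqrt{\log}$ is familiar from the estimation of Gaussian-like densities [2, 10], and [10] also uses Hermite polynomials for lower bounds. Replacing an infinite series by a random term is common in unbiased simulation [16]. Our constructions realise infinite-order cancellation in one fixed program under the unmodified logistic semantics.

Testing a function against a polynomial with the same sign changes is the basic argument for Chebyshev systems [7]. Batenkov and Binyamini [1] bound the number of vanishing moments of piecewise solutions of linear differential equations in one variable. Lemma 3 is an elementary relative of the Yomdin–Gromov parametrisation theorem, whose o-minimal form is due to Pila and Wilkie [14].

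## 7 Conclusion and Future Directions

For a polyhedral model with a jump and a Gaussian guide, the least second moment that smoothing can achieve at bias $\varepsilon$ is $(\log(1/\varepsilon))^{1/2+o(1)}$. A fixed program in the language of [8] attains this, and any program that does so must draw samples on which its value does not depend.

The results are asymptotic, and the constants may be large. The lower bounds concern smoothings of the model as a function of the latent variables. They do not apply to the score estimator, to boundary corrections [11], or to rewritings that read $\theta$ directly.

*Future Directions.* In dimension at least two and at fixed scale, Theorem 1 gives only a super-polylogarithmic bound. We do not know whether the polynomial bound holds there for all programs. It is also open whether the exponent $1/2$ can be reached in linear size, and what the optimal exponent is for non-affine guards.

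## A Supplementary Materials for Section 3

*Proof of Lemma 3.* Let $U_0$ be the set of points near which $P_p$ is $C^r$. It is open, has full measure, and is definable uniformly in $p$.

Suppose $j<r$, and $U_j\subseteq U_0$ is open and uniformly definable, with all derivatives of order at most $j$ bounded on it by $A_j$. Let $v$ be a component of a derivative of order $j$. On each line in coordinate direction $i$, the set $U_j$ splits into boundedly many points and intervals on which $\partial_iv$ has constant sign. Hence $\int_{U_j}|\partial_iv|\le CA_j$.

Let $U_{j+1}$ be the open subset of $U_j$ on which all derivatives of order $j+1$ have modulus below $A_{j+1}$. By Markov's inequality this loses measure at most $CA_j/A_{j+1}$. Choose $A_{j+1}\ge A_j$ to make the loss at most $\lambda/(2r)$. Then $U_r$ omits measure at most $\lambda/2$.

Put $W_0=U_r$ and $W_i=\{y:y+[-\rho,\rho]e_i\subset W_{i-1}\}$ for $i=1,\dots,m$. These sets are definable uniformly in $(p,\rho)$, so they meet each line in boundedly many components. Each step therefore loses measure at most $C\rho$. Choose $\rho$ so that the total loss is at most $\lambda/2$. Every $y\in W_m$ satisfies $y+[-\rho,\rho]^m\subset U_r$. ∎

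## B Supplementary Materials for Section 5

*Proof of Lemma 6.* Put $m_j=(-1)^{j+1}4\pi j/\sinh(\pi j)$ for $j\ge1$. For an integer $k\ge0$, integrate

$$\frac{x^{4k+1}}{\sin(\pi x)\sinh(\pi x)}$$

around the square with corners $(N+\frac12)(\pm1\pm\mathrm i)$. The integral tends to $0$ as $N\to\infty$. The four residues at $\pm j$ and $\pm\mathrm ij$ all equal $(-1)^jj^{4k+1}/(\pi\sinh\pi j)$. The residue at $0$ is $1/\pi^2$ if $k=0$, and $0$ otherwise. Hence

$$\sum_{j\ge1}m_j\,j^{4k}=[k=0].$$

Let $c_+$ and $c_-$ be the sums of $|m_j|$ over odd and even $j$, respectively. To sample $u_\pm$, choose $j$ of the corresponding parity with probability $|m_j|/c_\pm$. Then return $1/(j^4U)$, with $U$ independent and uniform on $[1,2]$.

The displayed identity gives $c_+-c_-=1$ and the equality of the moments. For $k\ge1$ each side of that equality is at most $2^k\sum_j|m_j|j^{4k}\le(Ck)^{4k}$. ∎

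*Proof of Lemma 7.* Let $g_{i,b}$ be the $i$th guard on path $b$, with its sign chosen so that the path requires it to be positive. For $t\ge0$,

$$F(t)=\sum_b\int_{\{z\,:\,g_{i,b}(z)>t_i\text{ for all }i\}}\psi f_b\,dz .$$

Eliminate $z_n,\dots,z_1$ in turn by Fourier–Motzkin elimination, splitting into cases according to which lower and upper bounds are active. This partitions the space of $t$ into finitely many cells defined by signs of affine functions. On each cell, $F$ is a finite sum of iterated integrals of the functions $\psi f_b$. Each limit of integration is infinite, or affine in $t$ and the outer variables.

We show that each such integral extends to an entire function of $t$. Consider the entire functions of $(t,z_1,\dots,z_l)$ which, on each region where $t$ and $\operatorname{Im}z$ are bounded, are at most $Ce^{-c|\operatorname{Re}z|^2}$ in modulus. The integrands have this property uniformly in $\theta\in\Theta_a$, being polynomials times Gaussians. Integration in $z_l$ between affine or infinite limits preserves it, using a contour made of a horizontal part and a vertical part of bounded length. So the extensions exist and are uniformly bounded on the closed unit polydisc.

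There is $\delta\in(0,1/2]$ such that, for each $T\in[1/2,1]^L$, the segment $\{xT:0<x<\delta\}$ lies in one cell. Indeed, a defining affine function either is non-zero at the origin and keeps its sign nearby, or is linear and keeps its sign along rays.

Thus on $(0,\delta)$ the function $x\mapsto F(xT)$ agrees with an entire function bounded by $C$ on the unit disc. Let $F_j(T)$ be its Taylor coefficients. They are piecewise polynomial in $T$ and bounded by $C$, by Cauchy's estimates. Dominated convergence gives $F_0(T)=F(0)$.

For $x<\delta$ the remainder after $k$ terms is at most $2Cx^k$. For $x\ge\delta$, boundedness of $F$ and the $F_j$ bounds it by $C(k+1)(x/\delta)^k$. Both are at most $(C'x)^k$ for a suitable $C'$. ∎
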